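# Halving the Local Steps Is a Nearly Instance-Optimal FedAvg Schedule for Least Squares with Worst-Case Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Averaging (FedAvg) runs $K$ gradient steps on each client between averagings. Mills, Hu and Min proposed decaying $K$ and derived schedules from an upper bound on the error. We ask how much any other schedule could gain. We consider $L$-smooth, strongly convex quadratic clients with exact gradients and full participation. We fix the client Hessians and measure relative error under the worst labels and initial model.

For every set of Hessians, we prove a lower bound on the number of rounds. It covers all schedules with stepsizes at most $1/L$, including non-monotone and client-specific ones. Repeatedly halving $K$ at a fixed stepsize nearly attains this bound. Let $\kappa$ be the condition number and $\ell\approx\log_2\log_2\kappa$. If any such schedule reaches error $\varepsilon/(64\ell^2)$ in $R$ rounds, where $\varepsilon\le1/2$, then halving reaches error $\varepsilon$ in $O(R\ell\log(2\kappa)/\varepsilon)$ rounds.

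For small fixed $\varepsilon$, the margin $\ell^2$ is optimal up to a constant among schedules that do not see the Hessians and have polylogarithmic overhead. The overhead in rounds is optimal up to powers of $\ell$. We also give a two-dimensional problem on which halving needs $O(\ell\log\kappa)$ rounds, while the three decay rules of Mills *et al.* need $\Omega(\kappa)$.

**Index Terms:** Federated Learning, Local Steps, Lower Bounds, Instance Optimality.

## 1 Introduction

In Federated Learning (FL), clients fit a shared model while keeping their data. The standard algorithm is FedAvg [1], in which each client takes $K$ gradient steps and a server averages the results. A large $K$ makes more progress per round. It also pulls each client towards its own minimiser, which biases the average.

Mills, Hu and Min [2] proposed keeping the stepsize fixed and decaying $K$. They bounded the error for strongly convex objectives, minimised the bound under a runtime model, and obtained rules such as $K_r=\lceil K_0r^{-1/3}\rceil$. Minimising an upper bound leaves three questions open:

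- *Shape:* could an increasing or oscillating schedule be far better than every decaying one?
- *Tuning:* how much is gained by fitting the schedule to the clients at hand?
- *Rate:* if decay is right, how quickly should $K$ fall?

A minimax analysis cannot settle the first two, because a schedule can be optimal on the hardest problem in a class and poor on the rest. We therefore compare schedules separately on each set of client Hessians. We work with quadratic objectives, exact gradients, full participation and stepsizes at most $1/L$. Our contributions are:

- We prove a lower bound on the number of rounds for every set of Hessians, with worst-case labels and initial model. It is given by a semidefinite program. For multi-output regression it also covers schedules chosen from the training loss (Theorem 1).
- We show that halving $K$ nearly matches this bound on every set of Hessians. It loses a factor $O(\ell^2)$ in error and $O(\ell\log(2\kappa)/\varepsilon)$ in rounds and runtime (Theorem 2 and Corollary 2.1).
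- For small fixed $\varepsilon$, we show that every Hessian-independent schedule with at most $\exp(\sqrt{\ln\kappa})$ rounds loses the factor $\ell^2$. An overhead of nearly $\log\kappa$ in rounds is also necessary (Theorem 3).
- We give an example on which halving improves the dependence on $\kappa$ exponentially over fixed $K$ and the three rules of [2] (Proposition 1).

Section 2 reviews earlier work. Section 3 states the bounds, Section 4 evaluates them on explicit problems, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

We review analyses of FedAvg, methods that vary the local work, and the tools that we borrow.

### 2.1 Analysis of FedAvg

Li *et al.* [3] analysed strongly convex objectives using the heterogeneity measure $\Gamma$ adopted in [2] and here. Lower bounds were proved by Karimireddy *et al.* [4], Woodworth *et al.* [5], Glasgow *et al.* [6] and Patel *et al.* [7]. Patel *et al.* [8] recently obtained nearly tight convex rates under second-order heterogeneity. These lower bounds construct hard problems and use the same $K$ in every round.

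For a given quadratic problem, the fixed point of FedAvg is known explicitly [9], [10], [11]. Closest to our error measure, M. Wang [12] computed the worst-case fixed-point bias for given Hessians and found the exact minimax trade-off between bias and conditioning. That analysis concerns one local update shared by all clients and rounds.

Several of these works cover noisy or non-quadratic objectives, which our upper bound does not. To our knowledge, none determines the rounds needed by the best schedule on each set of Hessians.

### 2.2 Algorithms with Varying Local Work

J. Wang and Joshi [13] derived a decreasing communication period from an upper bound. Qin *et al.* [14] derived an increasing one from a different bound. Xiao *et al.* [16] choose local epochs by optimal stopping within a round. Halving the local work at regular intervals was proposed as a heuristic by Pu *et al.* [15]. Our contribution is its guarantee.

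Our lower bound also covers FedProx [17]. It does not cover server momentum, server stepsizes above one, or drift correction as in SCAFFOLD [4] and ProxSkip [18].

### 2.3 Centralised Training and Classical Tools

Ge *et al.* [19] showed that geometric stepsize decay is nearly minimax optimal for the last iterate of least-squares SGD. Dobriban and Sheng [20] studied the efficiency of weighted averages of local regressions, which is the viewpoint behind our complexity measure. Our upper bound uses the dyadic decomposition from the Rademacher–Menshov theorem. The matching example uses the logarithmic norm of triangular truncation, due to Kwapień and Pełczyński [21].

## 3 FedAvg with Arbitrary Local Steps

### 3.1 Problem Setup

Write $\|x\|_A^2=x^\top Ax$. Clients have weights $p_c>0$ that sum to one, and objectives on $\mathbb R^d$ given by
$$f_c(x)=f_c^*+\tfrac12\|x-z_c\|_{A_c}^2,\qquad 0\prec A_c\preceq LI .$$
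The global objective $F=\sum_cp_cf_c$ has minimiser $x^*$, minimum $F^*$ and Hessian $H=\sum_cp_cA_c$. Put
$$\mu=\lambda_{\min}(H),\qquad \kappa=L/\mu,\qquad \ell=\lceil\log_2(2+\log_2\kappa)\rceil .$$

We call $(p_c,A_c)_c$ the *design*, and $((z_c)_c,x_0)$ a *data set*, where $x_0$ is the initial model. In least squares, the features fix the design and the labels fix the $z_c$. The Hessians need not commute or resemble each other.

A *local-averaging method* with $R$ rounds is a recursion
$$x_r=x_{r-1}-\sum_cp_cS_{c,r}(x_{r-1}-z_c),\qquad 0\preceq S_{c,r}\preceq I, \tag{1}$$
where the symmetric matrices $S_{c,r}$ may depend on the whole design.

A *schedule* is FedAvg with $K_r\ge1$ steps of size $\eta_r\in(0,1/L]$ in round $r$. It corresponds to $S_{c,r}=I-(I-\eta_rA_c)^{K_r}$. Recursion (1) also includes client-specific step counts and stepsizes up to $1/L$, proximal updates and exact local minimisation.

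As in [2], [3], let $\Gamma=F^*-\sum_cp_cf_c^*$. The error of a method on a design is
$$\operatorname{err}=\sup_{\text{data sets with }\Delta>0}\frac{F(x_R)-F^*}{\Delta},\qquad \Delta=\Gamma+\frac\mu2\|x_0-x^*\|^2 . \tag{2}$$

### 3.2 Runtime Model and the Halving Schedule

We use the runtime model of [2]. A schedule with $T=\sum_rK_r$ steps takes time $W=\tau R+\beta T$, where $\tau$ is the communication time per round and $\beta$ is the time per step.

**Algorithm 1: halving schedule.** The inputs are $L$, $\mu$, a target $\varepsilon$ and a stage length $m$.

1. Set $\eta=1/L$.
2. Let $J\ge0$ be the least integer with $m2^J\ge2\kappa\ln(1+1/\varepsilon)$.
3. For $j=J,J-1,\dots,0$, run $m$ rounds of FedAvg with $K=2^j$.

### 3.3 Convergence Analysis

Both of our bounds depend on the design through its *weight spread*. For $\alpha\ge0$, this is the value of the following semidefinite program in $d\times d$ matrices $G_c$:
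$$\rho(\alpha)=\min\Big\{\Big\|\sum_cp_cG_c^\top G_c\Big\|:\ \sum_cp_cG_c=I,\ \ \sum_cp_cG_c^\top A_c^{-1}G_c\preceq(1+\alpha)H^{-1}\Big\}. \tag{3}$$

To interpret it, suppose that the $z_c$ are independent unbiased estimates with covariances $(p_cA_c)^{-1}$. The constraints say that $\sum_cp_cG_c^\top z_c$ is unbiased and has covariance within a factor $1+\alpha$ of pooled least squares. The objective measures how uneven the weights must be. The choice $G_c=A_cH^{-1}$ is always feasible, and $1\le\rho(\alpha)\le\kappa$.

**Theorem 1:** *Fix any design. Let $0<\alpha\le1$ and $R<\rho(\alpha)/4$.*

*(a) Every local-averaging method with at most $R$ rounds has $\operatorname{err}>\alpha/4$.*

*(b) There are $d$ data sets, the same for all such methods, on which the final suboptimalities sum to more than $\frac\alpha4\sum_{i=1}^d\Delta_i$.*

*In addition, on any design, every schedule with $\operatorname{err}\le1/4$ has $T\ge\kappa/4$.*

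**Proof:** See Appendix A.2.

**Remark 1.1: schedules based on training progress.** The data sets in (b) form one regression problem with $d$ outputs. A rule that chooses $K_r$ and $\eta_r\le1/L$ from losses or plateaus ends up running some schedule on that problem. The bound therefore applies to it, even if it knows the labels.

**Remark 1.2: noise and client sampling.** Suppose that the schedule is fixed in advance and that stochastic gradients and cohort averages are unbiased. Then $\mathbb E x_r$ follows (1). By Jensen's inequality, (a) also holds for the expected error.

**Theorem 2:** *Fix any design and $0<\varepsilon\le1/2$. If*
$$m\ \ge\ \frac{64\,\ell}{\varepsilon}\,\rho\Big(\frac{\varepsilon}{16\ell^2}\Big),$$
*then Algorithm 1 has $\operatorname{err}\le\varepsilon$. It uses at most $m(2+\log_2\kappa)$ rounds and at most $\max\{m,\,8\kappa\ln(1+1/\varepsilon)\}$ steps.*

**Proof:** See Appendix A.3.

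Combining the two theorems eliminates $\rho$.

**Corollary 2.1:** *Fix any design and $0<\varepsilon\le1/2$. Suppose that some local-averaging method with $R$ rounds has $\operatorname{err}\le\varepsilon/(64\ell^2)$. Then Algorithm 1 with $m=\lceil256\,\ell R/\varepsilon\rceil$ has $\operatorname{err}\le\varepsilon$ and uses at most $\Lambda R$ rounds, where*
$$\Lambda=257\,\ell\,(2+\log_2\kappa)/\varepsilon .$$
*If that method is a schedule with runtime $W$, then Algorithm 1 has runtime at most $\Lambda W$, for all $\tau,\beta\ge0$.*

**Proof:** See Appendix A.4.

**Remark 2.1.1: the value of tuning.** At fixed accuracy, non-monotone schedules, client-specific schedules and knowledge of all Hessians together gain only logarithmic factors in $\kappa$ over halving. The factors do not depend on the dimension or the number of clients. Neither $R$ nor $\rho$ need be known, since $m$ can be taken as large as the round budget allows.

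**Remark 2.1.2: normalising by the initial loss.** One could replace $\Delta$ in (2) by the larger quantity $\Gamma+F(x_0)-F^*$. A method with error $e\le1/2$ in that sense, repeated $k$ times, has suboptimality at most $2e\Gamma+e^k(F(x_0)-F^*)$. For $k=1+\lceil\log_2\kappa\rceil$ this is at most $2e\Delta$. The corollary thus holds for that normalisation too, with $128$ in place of $64$ and $kR$ in place of $R$.

### 3.4 Optimality of the Logarithmic Factors

The margin $\ell^2$ cannot be avoided by a schedule that is chosen without seeing the design.

**Theorem 3:** *There is an absolute constant $\kappa_0$ with the following property. Fix $L,\mu$ with $\kappa\ge\kappa_0$, a target $0<\varepsilon\le10^{-5}$, and any schedule $\mathcal S$ with $n$ rounds.*

*(a) If $n\le\exp(\sqrt{\ln\kappa})$, there is a two-client design with these $L,\mu$ on which $\mathcal S$ has $\operatorname{err}>\varepsilon$. On the same design, a schedule with at most $1+\lceil2\ell\ln\ell\rceil$ rounds has $\operatorname{err}\le3000\,\varepsilon/\ell^2$.*

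*(b) If $n\le\frac14\ln(\kappa/2)$, there is a two-client design in dimension three with these $L,\mu$ on which $\mathcal S$ has $\operatorname{err}>\varepsilon$. On the same design, for every integer $k\ge1$, a schedule with $1+\lceil2k\ln k\rceil$ rounds has $\operatorname{err}\le3000\,\varepsilon/k^2$.*

*The competing schedules have a fixed stepsize and non-increasing $K_r$.*

**Proof:** See Appendix A.5.

**Remark 3.1: what is tight.** Fix $\varepsilon\le10^{-5}$. By (a), no design-independent schedule satisfies Corollary 2.1 with margin $o(\ell^2)$, even if $\Lambda$ is replaced by any power of $\log\kappa$. The best margin is therefore $\Theta((\log\log\kappa)^2)$. Taking $k=440\ell$ in (b) shows that any such schedule with margin $64\ell^2$ has overhead $\Omega(\log\kappa/(\ell\ln\ell))$. We have not determined the best dependence of $\Lambda$ on $\varepsilon$.

## 4 Evaluation on Explicit Problems

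### 4.1 Designs and Their Weight Spread

**Gradient dissimilarity.** Suppose that $\sum_cp_c\|\nabla f_c(x)\|^2\le\zeta^2+B^2\|\nabla F(x)\|^2$ for all $x$, as in [4]. Letting $x$ grow gives $\sum_cp_cA_c^2\preceq B^2H^2$. The weights $A_cH^{-1}$ then show that $\rho(0)\le B^2$.

**Dependence on accuracy.** No single number such as $B$ can replace the function $\rho$. Let $\kappa\ge2$ and $0<\delta\le1/2$, and take two equally weighted clients with
$$A_\pm=\begin{pmatrix}\mu&\pm\delta\sqrt{\mu L/2}\\ \pm\delta\sqrt{\mu L/2}&L/2\end{pmatrix}.$$
The mean of $A_\pm^{-1}$ is $H^{-1}/(1-\delta^2)$. By Lemma 2 in the appendix, one round of exact local minimisation has error $\delta^2/(1-\delta^2)$.

Now take weights that are feasible for $\alpha=\delta^2/8$, and write $G_\pm e_1=e_1\pm(s,t)^\top$. Identity (4) below and $A_\pm^{-1}\succeq I/L$ give $(t-\delta\sqrt{\kappa/2})^2\le\alpha\kappa$. Hence $\rho(\alpha)\ge\delta^2\kappa/8$. By Theorem 1, lowering the error by a constant factor, to $\delta^2/32$, takes every local-averaging method at least $\delta^2\kappa/32$ rounds.

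### 4.2 Comparison of Decay Schedules

Mills *et al.* [2] compare fixed $K$ with three rules:

- the round-based rule $K_r=\lceil K_0r^{-1/3}\rceil$;
- the error-based rule $K_r=\lceil K_0(F(x_{r-1})/F(x_0))^{1/3}\rceil$, taken here with exact losses;
- the step rule, which drops once from $K_0$ to $\lceil K_0/10\rceil$.

**Proposition 1:** *For every $\kappa\ge400$ there is a two-client problem in dimension two with the following property. Fixed $K$ and all three rules have $F(x_R)-F^*>\Delta/8$ whenever $1\le R\le\kappa/400$. This holds for every $K_0$, every fixed $\eta\le1/L$ and every time of the drop. Algorithm 1 reaches suboptimality at most $\Delta/8$ within $640\,\ell\,(2+\log_2\kappa)$ rounds.*

**Proof:** See Appendix A.6.

These rules fail because their last round is within a constant factor of their average round in length. Flat directions need a long average round, while steep directions need short final rounds.

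## 5 Conclusion

For federated least squares with exact gradients, full participation and worst-case labels, decaying the number of local steps is nearly the best way to schedule them on every design. At fixed accuracy, halving competes with all local-averaging methods up to logarithmic factors, and its $(\log\log\kappa)^2$ loss in error is sharp. The best dependence on $\varepsilon$ remains open, as do matching upper bounds for sampled clients, noisy gradients and non-quadratic objectives.

## Appendix A: Proof of Theorems

### A.1 Key Lemmas

A *stacked vector* $g=(g_c)$ holds one vector of $\mathbb R^d$ per client. Put $\bar g=\sum_cp_cg_c$ and $\langle g,g'\rangle=\sum_cp_cg_c^\top g'_c$. A family of matrices $Q=(Q_c)$ acts client by client, and maps $y\in\mathbb R^d$ to $Qy=(Q_cy)$.

For positive definite $Q_c$, let $\|g\|_Q^2=\langle g,Qg\rangle$ and $N(Q)=(\sum_cp_cQ_c^{-1})^{-1}$. Expanding the square gives the Gauss–Markov identity
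$$\operatorname{ex}_Q(g):=\min_{y\in\mathbb R^d}\|g-Q^{-1}y\|_Q^2=\|g\|_Q^2-\|\bar g\|_{N(Q)}^2, \tag{4}$$
with minimiser $y=N(Q)\bar g$. We write $\operatorname{ex}$ for the case $Q=A^{-1}$, in which $N(Q)=H^{-1}$.

In this notation, $\rho(\alpha)$ is the least value of $\|G\|^2=\max_{\|v\|=1}\|Gv\|^2$ subject to $\overline{Gv}=v$ and $\operatorname{ex}(Gv)\le\alpha\|v\|_{H^{-1}}^2$ for all $v$.

**Lemma 1:** *For a method (1), put $M_r=I-\sum_cp_cS_{c,r}$. Given $v\in\mathbb R^d$, define $u_R=v$, $u_{r-1}=M_ru_r$ and $G_cv=\sum_{r=1}^RS_{c,r}u_r$. Then $\|G\|^2\le R$ and*
$$x_R=x_0+\sum_cp_cG_c^\top(z_c-x_0). \tag{5}$$

**Proof:** Write $S_r=(S_{c,r})_c$. By (1), $u_r^\top x_r=u_{r-1}^\top x_{r-1}+\langle S_ru_r,z\rangle$. Summing gives $v^\top x_R=u_0^\top x_0+\langle Gv,z\rangle$. Also $\overline{Gv}=\sum_r(u_r-u_{r-1})=v-u_0$, which proves (5).

Since $S_{c,r}^2\preceq S_{c,r}$ and $I-M_r\preceq I-M_r^2$,
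$$\|Gv\|^2\le R\sum_r\|S_ru_r\|^2\le R\sum_r\big(\|u_r\|^2-\|u_{r-1}\|^2\big)\le R\|v\|^2.\qquad\square$$

**Lemma 2:** *For any matrices $G_c$, the output (5) has*
$$\operatorname{err}(G)=\max_{\|v\|_{H^{-1}}=1}\Big[\operatorname{ex}(Gv)+\frac1\mu\|v-\overline{Gv}\|^2\Big].$$

**Proof:** Formula (5) commutes with translations, so assume $x^*=0$. This means $\overline{Az}=0$. Then $2\Delta=\|z\|_A^2+\mu\|x_0\|^2$, and
$$2(F(x_R)-F^*)=\max_{\|v\|_{H^{-1}}=1}\big(\langle Gv,z\rangle+(v-\overline{Gv})^\top x_0\big)^2 .$$
In the $A^{-1}$ inner product, $Az$ ranges over the orthogonal complement of $\{Ay:y\in\mathbb R^d\}$. The maximum of $\langle g,z\rangle^2$ over admissible $z$ with $\|z\|_A\le1$ is therefore $\operatorname{ex}(g)$. Maximising jointly over $(z,x_0)$ by Cauchy–Schwarz gives the formula. $\square$

In particular, $\operatorname{err}$ is continuous in the matrices $S_{c,r}$. A round of exact local minimisation can thus be replaced by a long finite round, with an arbitrarily small change in error.

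### A.2 Proof of Theorem 1

**Part (a).** By Lemma 1, it suffices to show that every $G$ with $\|G\|^2\le R$ has $\operatorname{err}(G)>\alpha/4$. Suppose otherwise, and put $\Psi v=v-\overline{Gv}$.

Lemma 2 gives $\|\Psi v\|^2\le\frac\mu4\|v\|_{H^{-1}}^2$. Since $H^{-1}\preceq I/\mu$, the map $\Psi$ has norm at most $1/2$ in both the Euclidean norm and the $H^{-1}$ norm. Hence $(I-\Psi)^{-1}$ has norm at most $2$ in both.

The weights $G'=G(I-\Psi)^{-1}$ then satisfy
$$\overline{G'v}=v,\qquad \operatorname{ex}(G'v)\le\alpha\|v\|_{H^{-1}}^2,\qquad \|G'\|^2\le4R .$$
So $\rho(\alpha)\le4R$, a contradiction.

**Part (b).** The data sets with $x^*=0$ form a Euclidean space with squared norm $2\Delta$. Let $\mathcal E(G)$ be the linear map that sends such a data set to $H^{1/2}x_R$, with $x_R$ given by (5). It is affine in $G$, and $\|\mathcal E(G)\|^2=\operatorname{err}(G)$.

The set $\mathcal G=\{G:\|G\|^2\le R\}$ is compact and convex. By the proof of (a), $e=\min_{\mathcal G}\|\mathcal E(G)\|$ satisfies $e^2>\alpha/4$. The operator norm is dual to the nuclear norm. Von Neumann's minimax theorem therefore gives a $Y$ of nuclear norm at most one with $\operatorname{tr}(Y^\top\mathcal E(G))\ge e$ for all $G\in\mathcal G$.

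Take a singular value decomposition $Y=\sum_{i=1}^d\sigma_ia_ib_i^\top$. For every $G\in\mathcal G$,
$$e^2\le\Big(\sum_i\sigma_i\|\mathcal E(G)b_i\|\Big)^2\le\sum_i\|\mathcal E(G)\sqrt{\sigma_i}\,b_i\|^2 .$$
The right side is twice the total suboptimality on the data sets $\sqrt{\sigma_i}\,b_i$. These satisfy $\sum_i2\Delta_i=\sum_i\sigma_i\le1$, which proves (b).

**Number of steps.** Take all $z_c=0$, and let $x_0=v$ be a unit eigenvector of $H$ with eigenvalue $\mu$. A local step of size $\eta\le1/L$ satisfies
$$\|y-\eta A_cy-v\|^2\le\|y-v\|^2-\eta\|y\|_{A_c}^2+2\eta\,y^\top A_cv\le\|y-v\|^2+\eta\|v\|_{A_c}^2 .$$
Summing over steps, and using convexity at each averaging, gives $\|x_R-v\|^2\le T/\kappa$. If $\operatorname{err}\le1/4$ then $\|x_R\|\le1/2$, so $T\ge\kappa/4$. $\square$

### A.3 Proof of Theorem 2

Write $\alpha=\varepsilon/(16\ell^2)$ and $\rho=\rho(\alpha)$. Since $m\ge2\ln(1+1/\varepsilon)$, we have $J\le\lceil\log_2\kappa\rceil$. Hence $J+1\le2+\log_2\kappa\le2^\ell$, which bounds the rounds.

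The number of steps is $m(2^{J+1}-1)$. This equals $m$ if $J=0$. Otherwise it is below $8\kappa\ln(1+1/\varepsilon)$, by minimality of $J$. It remains to bound the error.

**Step 1: the stage matrices.** For the stage with $K=2^j$, define
$$\gamma_j=\frac{2^j}L,\qquad s_j=m\gamma_j,\qquad S_j=I-(I-A/L)^{2^j},\qquad Q_j=\gamma_jS_j^{-1},\qquad N_j=N(Q_j).$$
Each round of this stage has $M_j=I-\gamma_jN_j^{-1}$, and $0\preceq M_j\preceq I$.

We have $Q_0=A^{-1}$. The relation $S_{j+1}=S_j(2I-S_j)\preceq2S_j$ gives $Q_j\preceq Q_{j+1}$. The inequality $(1-x)^K\le1/(1+Kx)$ on $[0,1]$ gives $Q_j\preceq A^{-1}+\gamma_jI$.

Let $G^\star$ be optimal in (3). By (4), $\|v\|_{N_j}^2\le\|G^\star v\|_{Q_j}^2$. Therefore
$$H^{-1}=N_0\preceq N_1\preceq\dots\preceq N_J,\qquad N_j-N_0\preceq\alpha N_0+\rho\gamma_jI. \tag{6}$$

Fix $v_0$ with $\|v_0\|_{N_0}=1$. The recursion of Lemma 1 runs backwards in time, so it visits the stages in the order $j=0,\dots,J$. Define
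$$v_{j+1}=M_j^mv_j,\qquad w_j=v_j-v_{J+1},\qquad D_j=N_j-N_{j-1}\succeq0,$$
$$\omega_j=\|v_j\|_{N_j}^2-\|v_{j+1}\|_{N_j}^2,\qquad \Omega=\sum_{j=0}^J\omega_j,\qquad Z=\sum_{j=1}^J\|w_j\|_{D_j}^2 .$$
The Euclidean norms $\|v_j\|$ are non-increasing. Let $G$ be the weights of Algorithm 1 given by Lemma 1. By Lemma 2, we must show that $\operatorname{ex}(Gv_0)+\|v_{J+1}\|^2/\mu\le\varepsilon$.

**Step 2: decay makes the bias telescope.** Put $g_j=\sum_{i=j}^JS_i\sum_{k=0}^{m-1}M_i^kv_i$. Then $g_0=Gv_0$ and $\bar g_j=w_j$.

The term $i=j$ has the form $Q_j^{-1}y$, so it does not affect $\operatorname{ex}_{Q_j}$. Thus $\operatorname{ex}_{Q_J}(g_J)=0$. For $j<J$, identity (4) and $Q_j\preceq Q_{j+1}$ give
$$\operatorname{ex}_{Q_j}(g_j)=\|g_{j+1}\|_{Q_j}^2-\|w_{j+1}\|_{N_j}^2\le\operatorname{ex}_{Q_{j+1}}(g_{j+1})+\|w_{j+1}\|_{D_{j+1}}^2 .$$
Summing over $j$,
$$\operatorname{ex}(Gv_0)\le Z. \tag{7}$$

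**Step 3: increments over several stages.** Put $e_j=v_j-v_{j+1}$. On an eigenvector of $N_j^{-1}$ with eigenvalue $h$, the matrix $M_j^m$ acts as $t=(1-\gamma_jh)^m\in[0,1]$. The geometric sum gives $s_jt\le(1-t)/h\le s_j$. Hence
$$\frac{1-t^2}h\ge\frac{(1-t)^2}h+2s_jt^2,\qquad \frac{(1-t)^2}{h^2}\le s_j\frac{1-t^2}h .$$
Summing over the components of $v_j$ in this eigenbasis,
$$\omega_j\ge\|e_j\|_{N_j}^2+2s_j\|v_{j+1}\|^2,\qquad \|N_je_j\|^2\le s_j\omega_j. \tag{8}$$

We claim that, for $0\le a<b\le J+1$,
$$\|v_a-v_b\|_{N_a}^2\le3\sum_{j=a}^{b-1}\omega_j. \tag{9}$$
The case $a=b-1$ follows from (8). Otherwise, write $v_a-v_b=e_a+(v_{a+1}-v_b)$. The cross term satisfies
$$2(N_ae_a)^\top(v_{a+1}-v_b)\le4\sqrt{s_a\omega_a}\,\|v_{a+1}\|\le2\omega_a+2s_a\|v_{a+1}\|^2 .$$
Using (8) and $N_a\preceq N_{a+1}$, we get
$$\|v_a-v_b\|_{N_a}^2\le3\omega_a+\|v_{a+1}-v_b\|_{N_{a+1}}^2 .$$
Downward induction on $a$ proves (9).

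**Step 4: dyadic decomposition.** For $1\le a\le J$, let $\nu(a)$ be the largest power of two dividing $a$, and put $a^+=\min\{a+\nu(a),J+1\}$. Since $J<2^\ell$, the function $\nu$ takes at most $\ell$ values. This has two consequences:

- The chain $j,j^+,j^{++},\dots$ reaches $J+1$ in at most $\ell$ moves, because $\nu$ strictly increases along it until then.
- Each index lies in at most $\ell$ intervals $[a,a^+)$, because intervals with equal $\nu(a)$ are disjoint.

By the first fact, $w_j$ is a sum of at most $\ell$ differences $v_a-v_{a^+}$, with distinct $a\ge j$. Cauchy–Schwarz, followed by $\sum_{j=1}^aD_j=N_a-N_0$ and (6), gives
$$Z\le\ell\sum_{a=1}^J\|v_a-v_{a^+}\|_{N_a-N_0}^2\le\ell\sum_{a=1}^J\Big(\alpha\|v_a-v_{a^+}\|_{N_0}^2+4\rho\gamma_a\|v_a\|^2\Big).$$
By (9) and the second fact, $\sum_a\|v_a-v_{a^+}\|_{N_0}^2\le3\ell\Omega$. By (8), $\gamma_a\|v_a\|^2=2\gamma_{a-1}\|v_a\|^2\le\omega_{a-1}/m$. Therefore
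$$Z\le\Big(3\alpha\ell^2+\frac{4\ell\rho}m\Big)\Omega\le\frac\varepsilon4\,\Omega. \tag{10}$$

**Step 5: bounding $\Omega$.** Rearranging the sum and using $v_j=w_j+v_{J+1}$ gives
$$\Omega=1+\sum_{j=1}^J\|v_j\|_{D_j}^2-\|v_{J+1}\|_{N_J}^2\le1+2Z+v_{J+1}^\top(N_J-2N_0)v_{J+1}.$$
By (6) and (8), the last term is at most $\rho\gamma_J\|v_{J+1}\|^2\le\rho\Omega/(2m)\le\Omega/4$. By (10), $2Z\le\Omega/4$. Hence $\Omega\le2$.

**Step 6: the initial model.** Put $u=\frac12\ln(1+1/\varepsilon)$. Then $s_J\ge4u/\mu$ and $\rho/m\le\varepsilon\le1/(2u)$. By (6),
$$N_J\preceq(2/\mu+\rho\gamma_J)I\preceq(s_J/u)I .$$
Every eigenvalue $h$ of $N_J^{-1}$ is thus at least $u/s_J$. In the notation of Step 3, $t\le e^{-s_Jh}$. The function $h\mapsto(e^{2s_Jh}-1)/h$ is increasing, so
$$\frac{1-t^2}h\ge t^2\,\frac{e^{2s_Jh}-1}h\ge t^2\,\frac{s_J}{u\varepsilon}\ge\frac{4t^2}{\mu\varepsilon}.$$
It follows that $\|v_{J+1}\|^2/\mu\le\varepsilon\omega_J/4$. Together with (7) and (10), the error is at most $\varepsilon\Omega/2\le\varepsilon$. $\square$

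### A.4 Proof of Corollary 2.1

Theorem 1(a) with $\alpha=\varepsilon/(16\ell^2)$ gives $\rho(\alpha)\le4R$, so Theorem 2 applies. Since $m\le257\ell R/\varepsilon$, there are at most $\Lambda R$ rounds.

If the competing method is a schedule with $T$ steps, then $R\le T$, and $\kappa\le4T$ by Theorem 1. Algorithm 1 therefore takes at most $\max\{m,32T/\varepsilon\}\le\Lambda T$ steps. $\square$

### A.5 Proof of Theorem 3

Number the steps of $\mathcal S$ by $t=1,\dots,T$. Let $\eta_{(t)}$ be the size of step $t$, and let $k_t$ count the earlier steps in its round. For $a,a'\in[\mu,L/2]$, define
$$P(a)=\prod_t(1-\eta_{(t)}a),$$
$$\theta(a,a')=\sum_t\Big[\eta_{(t)}a\prod_{t'>t}(1-\eta_{(t')}a)\Big]\Big[1-(1-\eta_{(t)}a')^{k_t}\Big].$$
The function $\theta$ is non-negative and non-decreasing in $a'$. The first brackets sum to $1-P(a)$. Within each round, $\sum_t\eta_{(t)}(1-\eta_{(t)}a')^{k_t}\le1/a'$. Hence
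$$1-P(a)-\theta(a,a')\le na/a'. \tag{11}$$

Put $\sigma_r=\sum_{r'\ge r}K_{r'}\eta_{r'}$. For a step $t$ of round $r$, the bound $1-\eta_{(t)}a\ge1/2$ gives
$$(1-\eta_{(t)}a)^{k_t}\prod_{t'>t}(1-\eta_{(t')}a)\le2e^{-a\sigma_r}.$$
Since $K_r\eta_r\le\sigma_r$, we obtain
$$1-P(a)-\theta(a,a)\le2\sum_{r=1}^na\sigma_re^{-a\sigma_r}. \tag{12}$$

**Step 1: a family of designs.** Choose $a_1,\dots,a_q\in[\mu,L/2]$. Choose $U\in\mathbb R^{q\times q}$ with absolute row and column sums at most $b\le1/2$, so that $\|U\|\le b$.

For a model $(x,y,w)\in\mathbb R^{2q+1}$, write $X_i=\sqrt{a_i}\,x_i$ and $Y_i=\sqrt{a_i}\,y_i$. Two equally weighted clients hold
$$f_\pm=\tfrac12\big(\|X\|^2+\|Y\|^2+\mu w^2\big)\pm X^\top UY\mp\mathbf 1^\top Y .$$
Their Hessians form a design with the given $L$ and $\mu$. The global minimiser is $0$, and
$$\Gamma=\tfrac12\mathbf 1^\top(I-U^\top U)^{-1}\mathbf 1\le2q/3 .$$

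Start $\mathcal S$ at $0$. The clients are mirror images under $Y\mapsto-Y$, so averaging keeps $X$ and resets $Y$ to zero. Between averagings, client $+$ performs the simultaneous updates
$$X_i\leftarrow(1-\eta a_i)X_i-\eta a_i(UY)_i,\qquad Y_i\leftarrow(1-\eta a_i)Y_i+\eta a_i\big(1-(U^\top X)_i\big).$$

Each update is a convex combination of the old value and a driving term. No coordinate therefore exceeds the largest absolute value of its driving term. So $\xi=\max_t\|X_t\|_\infty$ satisfies $\xi\le b(1+b\xi)$, which gives $\xi\le2b$.

Let $(X^0,Y^0)$ solve the same recursion with $U^\top X$ deleted. The same argument, applied to the differences, gives $\|Y-Y^0\|_\infty\le2b^2$ and $\|X-X^0\|_\infty\le2b^3$ throughout. The final value of $X_i^0$ is $-\sum_jU_{ij}\theta(a_i,a_j)$.

At the end, $F-F^*=\|X\|^2/2\ge(\mathbf 1^\top X)^2/(2q)$, while $\Delta=\Gamma$. Thus
$$\operatorname{err}(\mathcal S)\ge\frac34\Big(\frac1q\sum_{i,j}U_{ij}\theta(a_i,a_j)-2b^3\Big)_+^2 . \tag{13}$$
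A data set with all $z_c=0$ and the initial model on the $w$ axis also gives $\operatorname{err}(\mathcal S)\ge P(\mu)^2$.

**Step 2: one curvature scale.** Suppose that $P(\mu)>1/8$, or that $\theta(a,a)\ge1/8$ for some $a\in[\mu,L/2]$. In the first case, choose any $a$ in that interval.

Take $q=1$, $a_1=a$ and $U=\delta:=\sqrt{160\varepsilon}\le1/8$. In the first case, $\operatorname{err}(\mathcal S)>1/64>\varepsilon$. In the second, (13) gives $\operatorname{err}(\mathcal S)\ge\frac34(3\delta/32)^2>\varepsilon$.

We now build the competing schedule for a given integer $k\ge1$. Put $\gamma=1/(ka)$, $K=\lceil\gamma L\rceil$ and $\eta=\gamma/K$. Run one round of exact local minimisation, followed by $\lceil2k\ln k\rceil$ rounds with parameters $(K,\eta)$.

Consider any data set with $x^*=0$. The $w$ coordinate is exact from the first round on. A rotation by $45^\circ$ splits the other two coordinates into scalar problems with client curvatures $a_\pm=a(1\pm\delta)$. In either problem, put $g=a_+z_+=-a_-z_-$. Its contribution to $2\Gamma$ is at least $g^2/a$.

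After the first round, $|x|=|z_++z_-|/2\le2|g|\delta/a$. Each later round has the form
$$x\leftarrow Mx+\frac g2\big(\phi(a_+)-\phi(a_-)\big),\qquad \phi(s)=\eta\sum_{i=0}^{K-1}(1-\eta s)^i,$$
where $0\le M\le e^{-1/(2k)}\le1-1/(4k)$. Since $|\phi'|\le\gamma^2/2$ on $[0,L]$, the added term has absolute value at most $|g|\delta/(2ak^2)$.

The initial value and the geometric series each contribute at most $2|g|\delta/(ak)$ to the final $|x|$. Hence $ax^2\le(16\delta^2/k^2)\,g^2/a$, and the error is at most $16\delta^2/k^2$. Replacing the first round by a long finite one gives error at most $17\delta^2/k^2\le3000\varepsilon/k^2$.

**Step 3: part (b).** Integrate (12) against $da/a$ over $[\mu,L/2]$. The right side contributes at most $2n\le\frac12\ln(\kappa/2)$. So some $a$ has $1-P(a)-\theta(a,a)\le1/2$. Since $P(a)\le P(\mu)$, either $P(\mu)>1/8$ or $\theta(a,a)\ge3/8$. Step 2 proves (b).

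**Step 4: part (a).** If Step 2 applies, use it with $k=\ell$. Otherwise, $P(a)\le1/8$ and $\theta(a,a)<1/8$ throughout $[\mu,L/2]$. Define
$$q=1+\Big\lfloor\frac{\ln(\kappa/2)}{\ln(8n)}\Big\rfloor,\qquad a_i=\mu(8n)^{i-1},\qquad h=\sum_{i=2}^q\frac1i,\qquad \lambda=\sqrt{6\varepsilon}\le\frac1{32}.$$
The bound on $n$ gives $h\ge(\frac12-o(1))\ln\ln\kappa$. Hence $h\ge\ell/4$ for $\kappa\ge\kappa_0$.

Set $U_{ii}=0$ and $U_{ij}=\lambda/(h(j-i))$ for $i\ne j$. Since $\sum_{i=1}^{q-1}1/i\le2h$, we may take $b=4\lambda$.

For $i<j$, (11) gives $\theta(a_i,a_j)\ge3/4$. Monotonicity gives $\theta(a_j,a_i)\le\theta(a_j,a_j)<1/8$. Using $U_{ji}=-U_{ij}$ and $\sum_{i<j}1/(j-i)=qh$, we find
$$\frac1q\sum_{i,j}U_{ij}\theta(a_i,a_j)\ge\frac{5\lambda}8 .$$
Also $2b^3=128\lambda^3\le\lambda/8$. By (13), $\operatorname{err}(\mathcal S)\ge3\lambda^2/16>\varepsilon$.

On the same design, one round of exact local minimisation has $G_c=I$. By Lemma 2 and block inversion, its error is
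$$\lambda_{\max}\Big(H^{1/2}\,\frac{A_+^{-1}+A_-^{-1}}2\,H^{1/2}\Big)-1=\frac{\|U\|^2}{1-\|U\|^2}.$$
Hilbert's inequality [22] states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. Thus $\|U\|\le\pi\lambda/h$, and the error is at most $8\pi^2\varepsilon/h^2$. A single long finite round therefore has error at most $80\varepsilon/h^2\le1280\varepsilon/\ell^2$. $\square$

### A.6 Proof of Proposition 1

Take equal weights, $f_c^*=0$, and
$$A_1=\operatorname{diag}(\mu,L),\qquad A_2=\operatorname{diag}(\mu,L/3),$$
$$z_1=(0,-1),\qquad z_2=(0,3),\qquad x_0=(\sqrt{2\kappa},0).$$
Then $F(x,y)=L+\mu x^2/2+Ly^2/3$ and $\Delta=2L$. The weights $A_cH^{-1}$ give $\rho(0)\le5/4$. Theorem 2 with $\varepsilon=1/8$ and $m=640\ell$ proves the claim about Algorithm 1.

Under any schedule, $|x|$ does not increase and $y$ stays in $[-1,3]$, so $L\le F\le5L$. Each of the four rules satisfies $T\le10RK_R$:

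- For fixed $K$ and the step rule, $K_r\le K_0\le10K_R$.
- For the round-based rule, $T\le R+\frac32K_0R^{2/3}\le\frac52RK_R$.
- For the error-based rule, $K_r\le2K_R$, because $5^{1/3}<2$.

If $\eta\mu T<1/4$, then $(1-\eta\mu)^T>3/4$. The first coordinate then contributes more than $9L/16$ to $F-F^*$.

Otherwise, $R\le\kappa/400$ gives $\eta K_R\ge1/(40\mu R)\ge10/L$. In the last round, client 1 ends with $y\ge-1$ and client 2 ends with $y\ge3-4e^{-10/3}$. Their average exceeds $0.9$, so the second coordinate contributes more than $0.27L$.

In both cases, $F(x_R)-F^*>L/4=\Delta/8$. $\square$
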